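# The Price of Link Failures for Weighted Hybrid ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Li and Giannakis proposed weighting the links of hybrid ADMM by betweenness centrality. They reported iteration counts that barely grow with the number of nodes $n$ and that are robust to changes of topology. This paper asks whether one set of weights can stay that fast when links fail and nothing is retuned. Betweenness weights cannot: a single failure can slow them down by a factor of order $\sqrt n$. A variant, averaged over randomly damaged copies of the network, can. For fixed $k$, it reaches accuracy $\varepsilon$ in $O(\Delta^{1+k/2}\sqrt\kappa\log(1/\varepsilon))$ iterations after any $k$ failures, on every network. Here $\kappa$ is the condition number and $\Delta$ bounds the diameter of the surviving network. This rate is tight in the worst case over networks, however the groups, weights and penalty are chosen. Each tolerated failure therefore costs a factor of order $\sqrt\Delta$.

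## I. Introduction

In decentralized optimization, $n$ nodes minimize a sum of private functions by exchanging messages with their neighbors. One reason to do without a coordinator is that no single component should be able to stall the computation. Speed, on the other hand, is usually gained by fitting the algorithm to the network, which makes a few links carry most of the work.

The weighted hybrid ADMM (WHADMM) of [1] shows this tension clearly. It assigns a weight to each link between a node and a group of nodes, and [1] suggests betweenness centrality for this purpose. On graphs with two clusters, the resulting iteration counts were almost independent of $n$ and changed little with the topology. In those experiments, however, the weights and the penalty were chosen afresh for each graph. This leaves a natural question.

> *Can the weights be fixed once so that WHADMM keeps a rate independent of $n$ after any $k$ links fail? If so, at what cost?*

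We show that they can, and we determine the worst-case cost up to a factor $C^k$, where $C$ is an absolute constant.

### A. Related works

**Decentralized optimization.** Linear rates for decentralized and hybrid ADMM are proved in [2]–[5], and edge weights are optimized in [6], [7]. These works treat a fixed graph and state rates through its spectrum. Scaman et al. [8] obtain $O(\Delta\sqrt\kappa\log(1/\varepsilon))$ communication rounds using a spanning tree, and note that this method does not survive failures. ADMM converges linearly under random packet loss [9]. Optimal methods for time-varying graphs [10] pay the condition number of the Laplacian. That number is $\Omega(n)$ for all edge weights when one vertex separates two large clusters. Node departures are studied in [11]. We know of no earlier rate for fixed weights that is independent of $n$ on every graph under worst-case link failures.

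**Weight design and fault tolerance.** The closest result is due to Olesker-Taylor and Zanetti [12, Theorem C]. Every graph of diameter $\delta$ has edge weights with average weighted degree at most one and algebraic connectivity at least $1/(16\delta^2)$. Their weights lie on a tree. Corollary 3 gives the sharp counterpart for $k$ failures.

Our construction combines the path method for Poincaré inequalities [13] with the sampling technique of Weimann and Yuster [14], which covers short replacement paths by random subgraphs. Karthik and Parter [15] show that such a covering can need order $(\Delta/k)^k$ subgraphs. Our hard graph is recursive in a similar spirit, but our lower bound must allow arbitrary weights, which need not follow shortest paths.

**Analytic tools.** Moving quadratic terms between objectives is a known device [8, Sec. 4.3], [16]. Lemma 1 uses a Lyapunov function with a cross term, as in [17]. Lemma 2 combines the gain margin argument of robust control [18], applied to distributed optimization in [19], with the Schwarz lemma for the spectral radius [20]. Both lemmas are proved in full, and no rate bound from [1] is used.

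### B. Contributions

1. Betweenness weights give a rate independent of $n$ on every intact network, but one failure can destroy this (Propositions 1 and 2).
2. *Percolated betweenness* weights keep a rate independent of $n$ after any $k$ failures of links or fusion centers. They need $O_k(\Delta^{1+k/2}\sqrt\kappa)$ iterations per digit of accuracy (Theorem 1).
3. No fixed choice of in-network groups, weights and penalty has a better worst-case order (Theorem 2 and Corollary 1). For large $\kappa$ we also determine the trade-off between the rates before and after the failures (Corollary 2).

The bound in item 2 uses a fixed quadratic shift of the local objectives that leaves their sum unchanged. Without the shift it holds once $\kappa$ is at least of order $\Delta^{k+2}$. The lower bound holds with or without a shift.

### C. Notation

For a positive semidefinite matrix $M$, let $\|x\|_M^2=x^\top Mx$, and let $\lambda_2(M)$ be its second smallest eigenvalue. For a probability vector $\pi$, let $\|x\|_\pi^2=\sum_i\pi_ix_i^2$ and $\operatorname{Var}_\pi(x)=\min_c\|x-c\mathbf 1\|_\pi^2$. The plain average of $x$ is $\bar x$, and $\operatorname{dev}(x)=\|x-\bar x\mathbf 1\|$. Formulas are written for scalar $x_i$. For vector variables, matrices act blockwise and squares become squared norms, with no other change.

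## II. Problem formulation

### A. Problem statement

There are $n\ge2$ nodes, which seek the minimizer $x^\star$ of $\sum_i f_i$. We also write $x^\star$ for the vector of $n$ copies of it.

**Assumption 1.** Each $f_i$ is $\alpha$-strongly convex and $\beta$-smooth. We put $\kappa=\beta/\alpha$.

### B. Hybrid communication graph

A hybrid graph $H$ consists of the nodes and a family of *groups* of nodes. A *link* is a pair $(i,j)$ with node $i$ in group $j$. A path alternates between nodes and groups, and its length is the number of groups on it. The diameter is the largest distance between two nodes.

Each link has a weight $w_{ij}\ge0$. Let $w_j\in\mathbb R^n$ collect the weights of group $j$, and define
$$d_i=\sum_jw_{ij},\qquad D=\operatorname{diag}(d_i),\qquad M=\sum_{j:\,w_j\ne0}\frac{w_jw_j^\top}{\mathbf 1^\top w_j},\qquad L=D-M .$$
The matrix $L$ is the Laplacian of [1]. Minimizing over each $z_j$ separately shows that
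$$x^\top Lx=\min_z\sum_{(i,j)}w_{ij}(x_i-z_j)^2. \tag{1}$$
In particular $L\mathbf 1=0$, and both $L$ and $M$ lie between $0$ and $D$.

Following [1], a hybrid graph can be run on a physical graph $G$ through virtual fusion centers. In an *in-network grouping*, each group $j$ has a host node $o(j)$, and every member is the host or one of its neighbors. A link $(i,j)$ with $i\ne o(j)$ is *carried* by the edge $\{i,o(j)\}$. Ordinary decentralized ADMM corresponds to the *edge grouping*, which has one group per edge, hosted at either end.

### C. Failures

A failure set $F$ of $H$ is a set of links and groups. The failed links, and all links of failed groups, get weight zero. Every other weight stays as it was. The resulting Laplacian $L_F$ satisfies $L_F\preceq L$ by (1).

A failure set of a physical graph is a set of edges, and it removes every link that those edges carry. Under the edge grouping each edge carries one link, and distances in the two models agree.

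In either model, $F$ is *$(k,\Delta)$-admissible* if $|F|\le k$ and the surviving network has diameter at most $\Delta$.

## III. Hybrid ADMM with percolated weights

### A. Weighted hybrid ADMM

Fix a penalty $\gamma>0$ and a *shift* $\sigma\in\mathbb R^n$ with $\sum_i\sigma_i=0$ and $\sigma_i\ge-\alpha$. The functions $\tilde f_i(x)=f_i(x)+\sigma_ix^2/2$ are convex and have the same sum as the $f_i$. Applied to them, the iteration of [1] is
$$\begin{aligned}
x^{t+1}&=\operatorname*{argmin}_x\ \sum_i\tilde f_i(x_i)+\frac\gamma2x^\top Dx+x^\top(y^t-\gamma Mx^t),\\
y^{t+1}&=y^t+\gamma Lx^{t+1},
\end{aligned}\tag{2}$$
where $\mathbf 1^\top y^0=0$. The choice $\sigma=0$ is exactly the algorithm of [1].

After a failure, (2) continues with the lost terms dropped from $D$, $M$ and $L$, and with the same $\gamma$ and $\sigma$. Only the two ends of a lost link need to notice. The identity $\mathbf 1^\top y^t=0$ is preserved, so the state at the last failure is a valid initial state.

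**Definition 1.** The *time constant* of (2) is the smallest $T\in[1,\infty]$ such that
$$\limsup_{t\to\infty}\|x^t-x^\star\|^{1/t}\le \mathrm e^{-1/T}$$
for all objectives satisfying Assumption 1 and all initial states. We set $T=\infty$ if the links of positive weight do not connect the nodes. For a given $\Delta$, let $T_k$ be the largest time constant over all $(k,\Delta)$-admissible failure sets.

Thus $T_0$ refers to the intact network, and $T_0\le T_k$.

### B. Two choices of weights

The *betweenness weight* of a link is the probability that it lies on a uniformly random shortest path between two independent uniform nodes. For the edge grouping this is the edge betweenness used in [1], up to scale. For larger groups we measure betweenness in $H$, whereas [1] measures it in $G$ and gives host links unit weight.

To define *percolated betweenness*, fix $p\in(0,1)$ and proceed as follows.

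1. Delete each link and each group independently with probability $p$. Given a source $a$, draw a uniform target $b$. Let $P_a$ be a uniformly random shortest path from $a$ to $b$ in what remains. It is empty if $a=b$ or if no path exists.
2. With $|P_a|$ the number of links on the path, and with empty paths contributing zero, set
$$Q_{a,ij}=\mathbb E\left[\frac{\mathbb 1\{(i,j)\in P_a\}}{2|P_a|}\right].$$
Then $\sum_{(i,j)}Q_{a,ij}\le1/2$.
3. Consider the Markov chain that moves from $a$ to $i$ with probability $\sum_jQ_{a,ij}$, and with the remaining probability jumps to a uniform node. Let $\pi$ be its stationary law, and put
$$w_{ij}=\sum_a\pi_aQ_{a,ij}. \tag{3}$$

The factor $1/|P_a|$ is that of length-scaled betweenness [21], and step 3 is a PageRank computation. The jump probability is at least $1/2$, so stationarity gives
$$\pi_i\ge d_i+\frac1{2n}. \tag{4}$$
A node that relays much traffic is therefore also treated as a large source, and it gets replacement paths of its own.

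## IV. Convergence analysis

### A. Preliminaries

We need one sufficient and one necessary condition for a small time constant.

**Definition 2.** A weighted hybrid graph is *$\chi$-conditioned* with respect to a probability vector $\pi$ if $\pi_i\ge\max\{d_i,1/(2n)\}$ for all $i$ and
$$\operatorname{Var}_\pi(x)\le\chi\,x^\top Lx\quad\text{for all }x .$$

**Lemma 1.** Let the graph be $\chi$-conditioned with respect to $\pi$, and let $\gamma=\eta\, n\sqrt{\alpha\beta}$ with $\eta>0$. Then
$$T\le\begin{cases}\sqrt\kappa\,(12\eta+6\chi/\eta)&\text{if }\sigma_i=\alpha(n\pi_i-1),\\[2pt] \sqrt\kappa\,(24\eta+6\chi/\eta)+60\chi&\text{if }\sigma=0.\end{cases}$$

*Proof.* See Appendix A, which also bounds the error at every iteration. ∎

**Lemma 2.** Let $\kappa\ge4$, and let (2) have time constant $T<\infty$ for some weights, penalty and shift. Then:

(a) $\gamma\lambda_2(L)\ge\beta/(16T)$.

(b) For each $0<s\le1/(40T)$ there is a real $v\ne0$ with
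$$\gamma\left(s\|v\|_M^2+s^{-1}\|v\|_L^2\right)\le2\alpha\|v\|^2 .$$

(c) If $\sigma=0$, then $\gamma\bar d\le16\alpha T$.

*Proof.* See Appendix B. ∎

Part (a) says that the weights must be large enough to connect the network well. Parts (b) and (c) say that they cannot be large everywhere. Weight kept in reserve on a backup route therefore has a cost even when nothing fails.

### B. Betweenness weights

The first statement explains the behavior observed in [1].

**Proposition 1.** On every hybrid graph of diameter at most $\Delta$, suitably scaled betweenness weights are $14\Delta^2$-conditioned. Hence a suitable penalty gives $T=O(\Delta\sqrt\kappa)$ with the shift of Lemma 1, and $T=O(\Delta\sqrt\kappa+\Delta^2)$ without it.

*Proof.* Let $P$ be the random shortest path, with ends $a$ and $b$. Fix $x$, let $z$ attain the minimum in (1), and put $E(P)=\sum_{(i,j)\in P}(x_i-z_j)^2$. Then $\mathbb E\,E(P)=\|x\|_L^2$.

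By the Cauchy–Schwarz inequality, $(x_i-x_b)^2\le2\Delta E(P)$ for every node $i$ on $P$. Therefore
$$\tfrac1n\operatorname{dev}(x)^2=\tfrac12\mathbb E(x_a-x_b)^2\le\Delta\|x\|_L^2$$
and
$$\sum_id_i(x_i-\bar x)^2\le2\Delta\,\mathbb E\left[4\Delta E(P)+2(x_b-\bar x)^2\right]\le12\Delta^2\|x\|_L^2 .$$
Let $r=\sum_id_i\le2\Delta$ and $\pi_i=1/(2n)+d_i/(2r)$. The two bounds give $\operatorname{Var}_\pi(x)\le14\Delta^2\|x\|_L^2/(2r)$. Divide all weights by $2r$ and apply Lemma 1 with $\eta=\Delta$. ∎

This guarantee is fragile even on a graph with two clusters. Take a triangle, call two of its vertices hubs, and attach $N\ge1$ leaves to each hub. Then $n=2N+3$ and the diameter is 3. If the edge between the hubs fails, the diameter becomes 4.

**Proposition 2.** Give this graph the edge grouping and its betweenness weights, and let $\kappa\ge4$. After the edge between the hubs fails,
$$T\ge\sqrt{\kappa(n-1)/640}$$
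for every penalty and shift.

*Proof.* Each edge at the third vertex serves $n-1$ ordered pairs, and each leaf edge serves $2(n-1)$. Scale these weights to 1 and 2. After the failure, $D\succeq2I$.

The vector equal to $\pm1$ on the two clusters and to 0 at the third vertex shows that $\lambda_2(L)\le1/(n-1)$. So Lemma 2(a) gives $\gamma\ge(n-1)\beta/(16T)$.

For $s=1/(40T)$ we have $sM+L/s\succeq sD\succeq 2sI$. So Lemma 2(b) gives $\gamma\le40\alpha T$. Comparing the two bounds proves the claim. ∎

### C. Linear convergence rate under failures

**Theorem 1.** Give any hybrid graph the weights (3). After any $(k,\Delta)$-admissible failure of links and groups, it is $\chi$-conditioned with respect to the same $\pi$, where
$$\chi=\frac{8\Delta^2}{q},\qquad q=p^k(1-p)^{3\Delta}.$$
In particular, let $k\ge1$ and choose
$$p=\frac{k}{3\Delta+k},\qquad \gamma=n\sqrt{\alpha\beta\chi},\qquad \sigma_i=\alpha(n\pi_i-1).$$
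Then
$$T_k\le51\sqrt\kappa\,\Delta\left(\mathrm e+\frac{3\mathrm e\Delta}k\right)^{k/2}. \tag{5}$$
With $\sigma=0$ instead, $T_k\le30\sqrt{\kappa\chi}+60\chi$.

*Proof.* Let $F$ be admissible. Failures only decrease the degrees, so (4) gives the first condition of Definition 2.

Fix nodes $a\ne b$ and a surviving path between them of length at most $\Delta$. This path contains at most $3\Delta$ links and groups, none of them in $F$. With probability at least $q$, the random deletion removes all of $F$ and spares this path.

On that event, the sampled shortest path $P$ from $a$ to $b$ avoids $F$ and has at most $2\Delta$ links. For all $x$ and $z$, the Cauchy–Schwarz inequality then gives
$$\frac1{2|P|}\sum_{(i,j)\in P}(x_i-z_j)^2\ge\frac{(x_a-x_b)^2}{2|P|^2}\ge\frac{(x_a-x_b)^2}{8\Delta^2}.$$
Keep only these events in (3), and minimize over $z$ using (1). This yields
$$x^\top L_Fx\ge\frac q{8\Delta^2}\sum_{a,b}\frac{\pi_a}n(x_a-x_b)^2\ge\frac q{8\Delta^2}\operatorname{Var}_\pi(x).$$

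Now apply Lemma 1 with $\eta=\sqrt\chi$. It gives $T_k\le18\sqrt{\kappa\chi}$ with the shift, and the stated bound without it. For the chosen $p$ we have $1/p=1+3\Delta/k$ and $(1-p)^{-3\Delta}\le\mathrm e^k$. Since $18\sqrt8<51$, (5) follows. ∎

The random subgraph is useful against a given failure set with probability only about $\Delta^{-k}$. When all the subgraphs are superposed in one weighting, ADMM pays just the square root of $\Delta^k$.

**Remark 1 (computing the weights).** The proof uses the deletion law only through one event for each triple $(a,b,F)$. If $\nu$ is the total number of nodes, links and groups, there are at most $\nu^{k+2}$ such triples. Replace the law by the empirical law of $R\ge8(k+3)q^{-1}\ln\nu$ independent samples. By the Chernoff bound, a given event has frequency below $q/2$ with probability at most $\mathrm e^{-qR/8}$. So with probability at least $1-1/\nu$, the sampled weights are $2\chi$-conditioned after every admissible failure.

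### D. Tightness of the bound

Fix $k\ge1$ and $\ell\ge2$, and build a physical graph $G_{k,\ell}$ as follows.

1. Join two hubs by a path of $\ell$ edges. These edges have level 0.
2. For $r=1,\dots,k$, join the ends of each edge of level $r-1$ by a new path of $\ell$ edges of level $r$. This path is the *detour* of that edge.
3. Attach $N$ leaves to each hub, with $N$ large enough that $N\ge n/3$.

There are $\ell^k$ detours of level $k$, and they are edge-disjoint. Each such detour $\Gamma$ bypasses an edge $e_{k-1}$, which lies on the detour of an edge $e_{k-2}$, and so on down to $e_0$. Put $F_\Gamma=\{e_0,\dots,e_{k-1}\}$. Deleting $F_\Gamma$ leaves the graph connected and forces all traffic between the hubs through $\Gamma$.

**Lemma 3.** (a) Every set of at most $k$ edges whose deletion leaves $G_{k,\ell}$ connected is $(k,3(k+1)\ell)$-admissible.

(b) Take any in-network grouping of $G_{k,\ell}$ and any weights, and let $\lambda=\min_\Gamma\lambda_2(L_{F_\Gamma})$. Then every $v\in\mathbb R^n$ satisfies
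$$\lambda\|v\|^2\le24\,\ell^{-(k+2)}\|v\|_M^2+43\|v\|_L^2, \tag{6}$$
where $M$ and $L$ belong to the intact network.

*Proof.* See Appendix C. ∎

**Theorem 2.** Let $\kappa\ge4$ and $\Delta\ge3(k+1)\ell$. On $G_{k,\ell}$, every in-network grouping and every choice of weights, penalty and shift satisfy
$$T_k\ge\frac{\sqrt\kappa\,\ell^{1+k/2}}{2300}. \tag{7}$$
If $\sigma=0$, they also satisfy
$$T_0\,T_k\ge\frac{\kappa\,\ell^{k+2}}{6144}. \tag{8}$$

*Proof.* We may assume $T_k<\infty$. Each $F_\Gamma$ is admissible by Lemma 3(a), so Lemma 2(a) gives $\gamma\lambda\ge\beta/(16T_k)$.

Suppose first that $\sigma=0$. Take $v=\mathbf 1$ in (6) and apply Lemma 2(c) to the intact network:
$$\frac\beta{16T_k}\le24\ell^{-(k+2)}\gamma\bar d\le384\,\ell^{-(k+2)}\alpha T_0 .$$
This is (8).

For a general shift, let $1/s=2752\,(T_0+T_k/\kappa)$. Take $v$ from Lemma 2(b) for the intact network. Then $\gamma\|v\|_M^2\le2\alpha\|v\|^2/s$ and $\gamma\|v\|_L^2\le2\alpha s\|v\|^2$. So (6) gives
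$$\kappa\le\frac{768\,T_k}{s\,\ell^{k+2}}+1376\,sT_k .$$
The last term is at most $\kappa/2$. Also $T_0+T_k/\kappa\le\frac54T_k$. Hence
$$\kappa\ell^{k+2}\le1536\cdot2752\cdot\tfrac54\,T_k^2\le(2300\,T_k)^2 .\qquad∎$$

Theorems 1 and 2 together answer the question of Section I. Let $T^\star(k,\Delta)$ be the supremum, over physical graphs of diameter at most $\Delta$, of the infimum of $T_k$ over all in-network groupings, weights, penalties and shifts.

**Corollary 1.** For $k\ge1$, $\Delta\ge6(k+1)$ and $\kappa\ge4$,
$$\frac{\sqrt\kappa}{2300}\left\lfloor\frac\Delta{3k+3}\right\rfloor^{1+k/2}\le T^\star(k,\Delta)\le51\sqrt\kappa\,\Delta\left(\mathrm e+\frac{3\mathrm e\Delta}k\right)^{k/2}.$$
The two sides differ by a factor at most $C^k$ for an absolute constant $C$. For fixed $k$,
$$T^\star(k,\Delta)=\Theta\big(\Delta^{1+k/2}\sqrt\kappa\big).$$

*Proof.* Use Theorem 1 with the edge grouping, and Theorem 2 with $\ell=\lfloor\Delta/(3k+3)\rfloor$. For the ratio, note that $\ell\ge\Delta/(9k)$ and $\mathrm e+3\mathrm e\Delta/k\le9\Delta/k$. ∎

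The surviving diameter need not be known in advance. If deleting $k$ edges from a graph of diameter $\delta$ leaves it connected, the new diameter is at most $(k+1)\delta$ [22]. So for fixed $k$, tolerating *all* sets of $k$ edge failures that keep the graph connected costs $\Theta(\delta^{1+k/2}\sqrt\kappa)$ in the worst case.

One may prefer to be faster before the failures and slower after them. For large $\kappa$, the unshifted algorithm attains the trade-off (8) by varying the penalty alone.

**Corollary 2.** Use the weights (3) with $p=1/(3\Delta+1)$, which do not depend on $k$, and take $\sigma=0$. Put $\chi_k=8\mathrm e\Delta^2(3\Delta+1)^k$. If $\kappa\ge\chi_k$ and $\sqrt{\chi_0}\le\eta\le\sqrt{\chi_k}$, then the penalty $\gamma=\eta n\sqrt{\alpha\beta}$ gives
$$T_0\le90\,\eta\sqrt\kappa,\qquad T_k\le90\sqrt\kappa\,\chi_k/\eta .$$
For fixed $k$ the product is $O(\kappa\Delta^{k+2})$, which matches (8).

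*Proof.* By Theorem 1, the graph is $\chi_0$-conditioned when intact and $\chi_k$-conditioned after any admissible failure. Apply Lemma 1 and use $\chi_0\le\eta^2\le\chi_k\le\kappa$. ∎

The same arguments give a statement about graphs alone.

**Corollary 3.** Fix $k\ge1$. There is a constant $c_k>0$ with the following property. Every graph of diameter $\delta$ has edge weights of average weighted degree at most one whose algebraic connectivity stays at least $c_k\,\delta^{-(k+2)}$ after any deletion of at most $k$ edges that keeps the graph connected. The exponent $k+2$ cannot be lowered.

*Proof.* Apply Theorem 1 to the edge grouping with $\Delta=(k+1)\delta$. Both links of an edge $e$ get the same weight $w_e$, and $\sum_id_i\le1/2$. The edge weights $2nw_e$ thus have average weighted degree at most one. After a failure their Laplacian is $4nL_F$. Since $\operatorname{Var}_\pi(x)\ge\operatorname{dev}(x)^2/(2n)$, we get $\lambda_2(4nL_F)\ge2/\chi$.

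Conversely, take edge weights on $G_{k,\ell}$ of average weighted degree at most one. Give both links of each edge twice its weight, so that $L_F$ is the usual Laplacian and $\bar d\le2$. Then (6) with $v=\mathbf 1$ gives $\lambda\le48\,\ell^{-(k+2)}$, while $\delta\le3(k+1)\ell$. ∎

**Remark 2 (local repair).** For $\sigma=0$, reweighting near the failures does not improve the exponent. Let $3$ divide $\ell$. After the failures, allow arbitrary new weights on all links whose node or host is at distance less than $\ell/3$ from a failed edge. In Appendix C, take $v=\mathbf 1$ and let $\phi$ vary only on the middle third of $\Gamma$, where no weight has changed. The proof then gives (8) with $6144$ replaced by $9\cdot6144$.

## V. Conclusions and discussion

Betweenness weights make the rate of WHADMM independent of the network size, but one failure can remove this advantage. Percolated betweenness keeps it, at a cost of order $\sqrt\Delta$ per failure. In the worst case, no fixed tuning of WHADMM pays less.

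The lower bound concerns WHADMM with fixed parameters, and does not cover all algorithms. Recomputing the weights globally after the failures restores $T=O(\Delta\sqrt\kappa)$, by Proposition 1. The numerical constants have not been optimized. We leave open the optimal rate without a shift when $\kappa\ll\Delta^{k+2}$, and the case where the failed links change at every iteration.

## Appendix A: Proof of Lemma 1

Let $A=\gamma/(n\alpha)$ in the shifted case, and $A=2\gamma/(n\alpha)+5\chi$ when $\sigma=0$. Put
$$B=2n\beta\chi/\gamma,\qquad K=4A+B .$$
The claim is that $T\le3K$. Since $L\preceq\operatorname{diag}(\pi)$ and $L\mathbf 1=0$, we have $\chi\ge1$. Hence $K\ge4\sqrt{AB}\ge5\sqrt\chi\ge5$.

**Error variables.** Let $y_i^\star=-\nabla\tilde f_i(x^\star)$. These values sum to zero, so we can write $y^t-y^\star=\gamma Lu$ with $\pi^\top u=0$. Write $x$ for $x^t-x^\star$, and mark quantities at step $t+1$ by a plus sign. Define
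$$\dot x=x^+-x,\qquad \hat x=x^+-(\pi^\top x^+)\mathbf 1,\qquad g_i=\frac{\nabla\tilde f_i(x_i^{t+1})-\nabla\tilde f_i(x^\star)}{\gamma}.$$
Then (2) reads
$$g+Lu^++M\dot x=0,\qquad u^+=u+\hat x. \tag{9}$$

Let $J=g^\top x^+\ge0$. In both cases $\tilde f_i$ is convex and $2n\beta\pi_i$-smooth. Cocoercivity gives $\sum_ig_i^2/\pi_i\le(2n\beta/\gamma)J$. Together with $\|u^+\|_\pi^2\le\chi\|u^+\|_L^2$, this yields
$$2|g^\top u^+|\le\|u^+\|_L^2+BJ. \tag{10}$$

We also have
$$\|x^+\|_\pi^2\le A\left(J+\|x^+\|_L^2\right). \tag{11}$$
With the shift, (11) holds because $\tilde f_i$ is $n\alpha\pi_i$-strongly convex. Without it, let $c=\pi^\top x^+$. Since $\pi_i\ge1/(2n)$,
$$c^2\le\tfrac2n\|x^+\|^2+\tfrac2n\|\hat x\|^2\le\tfrac2n\|x^+\|^2+4\operatorname{Var}_\pi(x^+).$$
Now (11) follows from $\|x^+\|_\pi^2=c^2+\operatorname{Var}_\pi(x^+)$, from $J\ge\alpha\|x^+\|^2/\gamma$, and from Definition 2.

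**Lyapunov function.** Put
$$V=\|x\|_M^2+\|u\|_L^2,\qquad U=2x^\top Mu,\qquad S=J+\|x^+\|_L^2+\|\dot x\|_M^2 .$$
Expanding the squares and using (9),
$$V-V^+=2J+\|x^+\|_L^2+\|\dot x\|_M^2\ge S. \tag{12}$$
Again by (9),
$$U^+-U=2\dot x^\top Mu^++2x^\top M\hat x=-2\|u^+\|_L^2-2g^\top u^++2(x^+-\dot x)^\top M\hat x .$$
Since $M\preceq\operatorname{diag}(\pi)$ and $\|\hat x\|_\pi\le\|x^+\|_\pi$, the last term is at most $3\|x^+\|_\pi^2+\|\dot x\|_M^2$. Also $\|u^+\|_L^2\ge V^+-\|x^+\|_\pi^2$. By (10) and (11),
$$U^+-U\le-V^++BJ+4\|x^+\|_\pi^2+\|\dot x\|_M^2\le-V^++KS .$$

So $W=KV+U$ satisfies $W^+\le W-V^+$. Moreover $|U|\le\sqrt\chi\,V\le KV/5$, so $\frac45KV\le W\le\frac65KV$. Therefore
$$W^+\le\frac W{1+5/(6K)}\le\mathrm e^{-2/(3K)}W,$$
where the last step uses $K\ge5$. Finally, (11) and (12) give
$$\|x^{t+1}-x^\star\|_\pi^2\le AV^t\le\tfrac32AV^0\,\mathrm e^{-2t/(3K)} .$$
This proves $T\le3K$. ∎

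The prefactor hides no power of $n$. Indeed, $A$ depends only on $\eta$, $\kappa$ and $\chi$, and the Cauchy–Schwarz inequality with Definition 2 gives
$$V^0\le\|x^0-x^\star\|_\pi^2+\frac{2\chi}{\eta^2\alpha\beta}\cdot\frac{\|y^0-y^\star\|^2}n .$$

## Appendix B: Proof of Lemma 2

For complex $s\ne0$, define
$$Y(s)=-\operatorname{diag}(\sigma)-\gamma sM-\gamma L/s .$$

**Step 1: a region free of eigenvalues.** We claim that $Y(s)$ has no eigenvalue in $[\alpha,\beta]$ when $0<|s|<1/T$.

Suppose $Y(s)x=hx$ with $h\in[\alpha,\beta]$ and $x\ne0$. Take $f_i(x_i)=hx_i^2/2$, so that $x^\star=0$, and let $\zeta=1/(1-s)$. Substitution shows that
$$x^t=\zeta^tx,\qquad y^t=\zeta^t\gamma Lx/s$$
solves the linear recursion (2), with $\mathbf 1^\top y^0=0$. So do its real and imaginary parts. But $|\zeta|\ge1/(1+|s|)>\mathrm e^{-1/T}$, which contradicts Definition 1.

**Step 2: behavior near zero.** We have $-sY(s)=\gamma L+s\operatorname{diag}(\sigma)+\gamma s^2M$. Zero is a simple eigenvalue of $L$, with eigenvector $\mathbf 1$, and $\mathbf 1^\top\sigma=0$. By first-order perturbation theory for this eigenvalue, and continuity for the others, the eigenvalues of $Y(s)$ satisfy
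$$\xi_1(s)=O(|s|),\qquad \xi_i(s)=-\frac{\gamma\lambda_i(L)+o(1)}s\quad(i\ge2) \tag{13}$$
as $s\to0$. If $\sigma=0$, then $\xi_1(s)=-\gamma\bar d\,s+O(|s|^3)$, because $\mathbf 1^\top M\mathbf 1=n\bar d$.

**Step 3: the Schwarz lemma.** On the complement of $[\alpha,\beta]$ in the Riemann sphere, define
$$\rho(\xi)=\sqrt{\frac{\xi-\alpha}{\xi-\beta}},\qquad \Phi(\xi)=\frac{\rho(\xi)-1}{\rho(\xi)+1}\cdot\frac{\sqrt\kappa\,\rho(\xi)-1}{\sqrt\kappa\,\rho(\xi)+1},$$
with $\operatorname{Re}\rho>0$. The function $\Phi$ is holomorphic, has modulus below one, and vanishes at $0$ and $\infty$. Let $c=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, which is at least $1/3$. Expanding at the two zeros gives
$$\lim_{\xi\to\infty}|\xi\Phi(\xi)|=\frac{c(\beta-\alpha)}4\ge\frac\beta{16},\qquad|\Phi'(0)|=\frac{c(\beta-\alpha)}{4\alpha\beta}\ge\frac1{16\alpha}. \tag{14}$$

For each integer $r\ge1$, let
$$\psi_r(s)=\operatorname{tr}\Phi(Y(s))^r=\sum_i\Phi(\xi_i(s))^r .$$
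By Step 1, $\psi_r$ is holomorphic for $0<|s|<1/T$ and bounded there by $n$. By (13), it is $O(|s|^r)$ at zero. The Schwarz lemma gives $|\psi_r(s)|\le n(T|s|)^r$.

For any finite list of complex numbers $a_i$, we have $\limsup_r|\sum_ia_i^r|^{1/r}=\max_i|a_i|$. This follows by computing the radius of convergence of $\sum_i(1-a_i\tau)^{-1}$ as a power series in $\tau$. Hence
$$|\Phi(\xi_i(s))|\le T|s|\qquad\text{for all }i\text{ and }0<|s|<1/T. \tag{15}$$

**Step 4: conclusions.** Divide (15) by $|s|$, let $s\to0$, and use Step 2 and (14). The case $i=2$ gives (a), and the case $i=1$ gives (c).

For (b), note that $\rho(-\alpha)=\sqrt{2/(1+\kappa)}\le0.64$ and $\sqrt\kappa\,\rho(-\alpha)\ge1.26$. Hence $|\Phi(-\alpha)|>1/40$. By (15), $-\alpha$ is not an eigenvalue of $Y(s)$ for $0<s\le1/(40T)$.

For these $s$ the matrix $Y(s)$ is real and symmetric. Its largest eigenvalue is continuous in $s$ and tends to zero as $s\downarrow0$, so it stays above $-\alpha$. A corresponding eigenvector $v$ satisfies
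$$\gamma\left(s\|v\|_M^2+s^{-1}\|v\|_L^2\right)\le\sum_i(\alpha-\sigma_i)v_i^2\le2\alpha\|v\|^2 .\qquad∎$$

## Appendix C: Proof of Lemma 3

**(a)** Every vertex is within distance $k\ell/2$ of the level-0 path. So $G_{k,\ell}$ has diameter at most $(k+1)\ell$.

Call a cycle formed by an edge and its detour *basic*. Basic cycles have $\ell+1$ edges. They generate the cycle space over $\mathbb F_2$, because each detour added in the construction creates one new independent cycle.

Suppose $|F|\le k$ and deleting $F$ leaves the graph connected. Then each edge of $F$ lies on a cycle that contains no other edge of $F$. So the restrictions of the basic cycles to $F$ span $\mathbb F_2^F$, and some $|F|$ of them form a basis.

Given a shortest path of the intact graph, we can therefore add at most $k$ basic cycles to it, modulo 2, and obtain an edge set that avoids $F$. The only vertices of odd degree in this set are the two ends of the path, so the set connects them. It has at most $(k+1)\ell+k(\ell+1)\le3(k+1)\ell$ edges.

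**(b)** For each detour $\Gamma$ of level $k$, define a function $\phi$ from the vertices to $[0,1]$, level by level:

- On the level-0 path, $\phi$ jumps from 0 to 1 across $e_0$ and is otherwise constant.
- For $r<k-1$, on the detour of $e_r$ it jumps across $e_{r+1}$ and is otherwise constant.
- On $\Gamma$ it interpolates linearly between 0 and 1.
- Every other detour has equal values at its ends, and $\phi$ is constant on it.
- Each leaf takes the value of its hub.

Outside $F_\Gamma$, the function $\phi$ changes only across the edges of $\Gamma$, by $1/\ell$ on each. The leaves alone give $\operatorname{dev}(\phi)^2\ge N/2\ge n/6$.

Fix $v$, and let $z$ attain the minimum in (1) for $v$ in the intact network. Write $v\phi$ for the entrywise product. To bound $\|v\phi\|^2_{L_{F_\Gamma}}$, use the group values $z_j\phi_{o(j)}$ in (1). For each surviving link,
$$v_i\phi_i-z_j\phi_{o(j)}=v_i(\phi_i-\phi_{o(j)})+\phi_{o(j)}(v_i-z_j).$$
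The first term vanishes unless the link is carried by an edge of $\Gamma$. Therefore
$$\lambda\operatorname{dev}(v\phi)^2\le\|v\phi\|_{L_{F_\Gamma}}^2\le\frac2{\ell^2}\sum_{(i,j)\text{ carried by }\Gamma}w_{ij}v_i^2+2\|v\|_L^2 .$$
The $\ell^k$ detours are edge-disjoint, so for one of them the sum is at most $\ell^{-k}\|v\|_D^2$. Fix that $\Gamma$. Since $L\succeq L_{F_\Gamma}$, we also have $\lambda\operatorname{dev}(v)^2\le\|v\|_L^2$.

From $\bar v\phi=v\phi-(v-\bar v\mathbf 1)\phi$ and $0\le\phi\le1$ we get
$$|\bar v|\operatorname{dev}(\phi)\le\operatorname{dev}(v\phi)+\operatorname{dev}(v).$$
It follows that
$$\|v\|^2=n\bar v^2+\operatorname{dev}(v)^2\le12\operatorname{dev}(v\phi)^2+13\operatorname{dev}(v)^2 .$$
Multiplying by $\lambda$ gives
$$\lambda\|v\|^2\le24\,\ell^{-(k+2)}\|v\|_D^2+37\|v\|_L^2 .$$
Since $D=M+L$ and $24\,\ell^{-(k+2)}\le6$, inequality (6) follows. ∎
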